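# On Short Proofs of Convergence Bounds for Strategy Improvement in Simple Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a stopping *simple stochastic game* in which every position has two outgoing edges and the player whose strategy is being improved controls $n\ge 1$ positions. Tripathi, Valkanova, and Kumar proved that the Hoffman-Karp algorithm solves such a game in $O(2^n/n)$ iterations. They also proved that a randomized variant needs only $O(2^{0.78n})$ iterations with probability $1-2^{-2^{\Omega(n)}}$. We give short, self-contained proofs of both theorems. For the first, we keep the known counting scheme and replace the theory beneath it with a single maximum principle. For the second, we replace the counting scheme too, by a union bound over runs. This gives a stronger result: with probability at least $1-e^{-\varphi^n}$, the randomized variant stops in fewer than $21\varphi^n=O(2^{0.695n})$ iterations, where $\varphi$ is the golden ratio.

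*Keywords:* simple stochastic games, strategy improvement, Hoffman-Karp algorithm, policy iteration, maximum principle

## 1. Introduction

In a *simple stochastic game* (SSG), two players, MAX and MIN, move a token through a directed multigraph. Each non-sink vertex has two outgoing edges and belongs to MAX, to MIN, or to chance. When the token arrives at a sink, MIN pays MAX the amount written there. These games are a special case of Shapley's stochastic games [Sha53], and their complexity was first studied by Condon [Con92]. Throughout, games are *stopping*: a sink is reached with probability one whatever the players do. We write $n$ for the number of positions of the improving player, MAX.

The Hoffman-Karp algorithm [HK66] evaluates the current MAX-strategy against a best response of MIN, switches every MAX-position whose other edge looks strictly better, and repeats. Tripathi, Valkanova, and Kumar [TVK11, Theorem 3.12] bounded the number of iterations by $O(2^n/n)$. For the variant that switches a uniformly random subset of these positions, they obtained $O(2^{0.78n})$ with high probability [TVK11, Theorem 3.17]. Both analyses extend those of Mansour and Singh [MS99] for Markov decision processes. Other algorithms have better guarantees [Lud95, Bad21, HZ26], but our concern is with these two.

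The simplest earlier proof of the deterministic bound that we know is that of Hollanders, Gerencsér, Delvenne, and Jungers [HGDJ16]. It is written for Markov decision processes and gives $(2+o(1))2^n/n$ when each state has two actions. It imports four facts:

1. Improving switches yield a better strategy.
2. A strategy with no improving switch is optimal.
3. A strategy remains optimal among those that agree with it on its switchable positions.
4. Strategies differing in one position have comparable values.

From these it derives a separation property of two strategies (Proposition 3 there) and then a chain of intermediate strategies (Proposition 4 there). For games, the counterparts of the four facts are obtained in [TVK11] through matrix inverses, the minimax theorem, and an auxiliary game. Badin de Montjoye [Bad21] gives another treatment, also through auxiliary games.

We reverse this order of deduction. The separation property, in a stronger form, follows in a few lines from examining a vertex where two value vectors are farthest apart. None of the four facts is then needed as an input, and neither are the matrices, the minimax theorem, or the auxiliary games. One induction yields both the monotonicity of the algorithm and the intermediate chain. We use only the definitions and the existence of best responses, which the algorithms themselves presuppose.

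For the randomized variant, the proofs in [MS99, TVK11] estimate how many strategies an iteration rules out, separate small from large switch sets, and apply an entropy estimate and a Chernoff bound. We do none of this. Values increase along a run, so the *set* of value vectors visited determines the order of the visits. Summing over these sets gains a factorial, and this gives the tail bound directly. The resulting bound $O(\varphi^n)$, with $\varphi=(1+\sqrt5)/2$, is to our knowledge new for this algorithm. The bounds $O(1.6001^n)$ in [TK19] and $O(\varphi^n)$ in [Bad21] concern different algorithms.

Several ingredients are borrowed. The final count in Theorem 3.4 is that of [MS99], and undoing switches one at a time in Lemma 3.3 follows [HGDJ16]. Examining a maximal coordinate is a standard device, and Lemma 3.1 is a game form of the sign non-reversal property of P-matrices. Gärtner and Rüst [GR05] connected SSGs with P-matrices, and the corresponding combinatorial condition appears in the work of Szabó and Welzl [SW01] on unique sink orientations. Lemma 3.5 is an instance of a set-pair inequality of Tuza [Tuz87], whose short proof we include.

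## 2. Preliminaries

The model is that of [TVK11].

**Definition 2.1 (simple stochastic games).** An SSG is a finite directed multigraph whose vertex set $V$ is partitioned into $V_{\rm MAX}$, $V_{\rm MIN}$, $V_{\rm AVE}$, and $V_{\rm SINK}$. A sink $x$ has no outgoing edges and has a payoff $p(x)\in[0,1]$. Every other vertex is a *position* and has two outgoing edges, whose heads are its *successors*. The edges leaving an AVE-position carry probabilities summing to one. MAX- and MIN-positions are called *controlled*.

**Definition 2.2 (strategies and payoffs).** A *strategy* of a player selects one outgoing edge at each position of that player. For a pair $\pi=(\sigma,\tau)$ of a MAX-strategy and a MIN-strategy, $\pi(x)$ is the head of the edge selected at $x$. Under $\pi$, the token moves from a controlled position $x$ to $\pi(x)$, and leaves an AVE-position according to the edge probabilities. The game is *stopping* if, for every pair and every start vertex, the token reaches a sink with probability one. We write $v_\pi(x)$ for the expected payoff when the token starts at $x\in V$.

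From now on we fix a stopping SSG. The vector $v_\pi$ equals $p$ on the sinks. Conditioning on the first move shows that its value at an AVE-position is the weighted average of its values at the successors, and that

$$v_\pi(x)=v_\pi(\pi(x))\qquad\text{for every controlled position }x. \tag{1}$$

We write $u\preceq v$ if $u(x)\le v(x)$ for all $x\in V$, and $u\prec v$ if in addition $u\ne v$.

**Definition 2.3 (best responses and value vectors).** A MIN-strategy $\tau$ is a *best response* to $\sigma$ if $v_{\sigma,\tau}\preceq v_{\sigma,\tau'}$ for every MIN-strategy $\tau'$. In a stopping game, every $\sigma$ has a best response $\tau(\sigma)$ [How60, Con92]. The *value vector* of $\sigma$ is $v_\sigma=v_{\sigma,\tau(\sigma)}$, which does not depend on the best response chosen. We denote by $\mathcal V$ the set of all value vectors of MAX-strategies.

Let $n=|V_{\rm MAX}|\ge1$, so that $|\mathcal V|\le 2^n$. In [TVK11] the improving player is taken to be the one with fewer positions, which gives $n=\min\{|V_{\rm MAX}|,|V_{\rm MIN}|\}$. The same convention is available here: if necessary, exchange the players and replace $p$ by $1-p$.

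**Definition 2.4 (types of positions).** Let $v\in\mathcal V$ and $x\in V_{\rm MAX}$. By (1), one successor of $x$ has value $v(x)$. We put $x$ in $S(v)$, $Z(v)$, or $N(v)$ according as the value of the other successor is greater than, equal to, or less than $v(x)$. Positions in $S(v)$ are *switchable*, and those in $Z(v)$ are *tied*.

These three sets partition $V_{\rm MAX}$ and depend only on $v$. Equation (1) also gives the following.

**Observation 2.5.** *Two MAX-strategies with the same value vector $v$ can differ only at positions in $Z(v)$.*

For $A\subseteq V_{\rm MAX}$, let $\mathrm{switch}(\sigma,A)$ be the strategy that differs from $\sigma$ exactly on $A$.

## 3. Results

Both algorithms start from an arbitrary MAX-strategy $\sigma$ and output the final pair $(\sigma,\tau(\sigma))$.

> **Algorithm 1 (Hoffman-Karp).** While $S(v_\sigma)\neq\emptyset$, replace $\sigma$ by $\mathrm{switch}(\sigma,S(v_\sigma))$.

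> **Algorithm 2 (randomized variant).** While $S(v_\sigma)\neq\emptyset$, choose a uniformly random subset $A$ of $S(v_\sigma)$, possibly empty, and replace $\sigma$ by $\mathrm{switch}(\sigma,A)$.

In [TVK11] the loop runs until all positions, including those of MIN, are locally optimal. By Corollary 3.2(1) below, this is the same test. Allowing an arbitrary initial MIN-strategy in Algorithm 1, as is done there, adds at most one iteration.

### 3.1. A Maximum Principle for Value Vectors

Lemma 3.1 says that if one pair of strategies pays more than another from some vertex, then there is a position where both payoff vectors rank the first pair's choice strictly higher.

**Lemma 3.1.** *Let $\pi,\pi'$ be pairs of strategies, and put $v=v_\pi$ and $v'=v_{\pi'}$. If $v'\not\preceq v$, then some controlled position $x$ satisfies*

$$v(\pi'(x))>v(x)\qquad\text{and}\qquad v'(\pi(x))<v'(x).$$

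*In particular, by (1), $\pi$ and $\pi'$ differ at $x$.*

**Proof.** Let $M$ be the set of vertices at which $d=v'-v$ is largest. This maximum is positive, so $M$ contains no sink. At an AVE-position, $d$ is the weighted average of its values at the successors, so from an AVE-position in $M$ the token stays in $M$ with probability one. If every controlled position in $M$ had a successor in $M$, some pair of strategies would keep the token in $M$ forever, although the game is stopping.

Hence some controlled $x\in M$ has $d(y)<d(x)$ for both successors $y$. For $y=\pi'(x)$ we have $v'(y)=v'(x)$, and so $v(y)>v(x)$. For $y=\pi(x)$ we have $v(y)=v(x)$, and so $v'(y)<v'(x)$. □ (Lemma 3.1)

When MIN plays best responses, the position found in this way belongs to MAX. Part (2) below is the separation property.

**Corollary 3.2.** *Let $\sigma$ and $\rho$ be MAX-strategies.*

1. *No MIN-position $x$ has a successor $y$ with $v_\sigma(y)<v_\sigma(x)$.*
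2. *If $v_\rho\not\preceq v_\sigma$, then $\sigma$ and $\rho$ differ at some position in $S(v_\sigma)\cap N(v_\rho)$.*

**Proof.** (1) Suppose that $x$ and $y$ exist. Change $(\sigma,\tau(\sigma))$ by redirecting $x$ to $y$, and let $v'$ be the new payoff vector. Since $v'(x)=v'(y)$, we have $v'\ne v_\sigma$, and so $v_\sigma\prec v'$ by the definition of a best response. The two pairs differ only at $x$, so Lemma 3.1 gives $v_\sigma(y)>v_\sigma(x)$, a contradiction.

(2) Apply Lemma 3.1 to $\pi=(\sigma,\tau(\sigma))$ and $\pi'=(\rho,\tau(\rho))$. By part (1) for $\rho$, the second inequality cannot hold at a MIN-position. At a MAX-position, the two inequalities say that $x\in S(v_\sigma)\cap N(v_\rho)$. □ (Corollary 3.2)

Lemma 3.1 also shows that the output of either algorithm is correct. If $S(v_\sigma)=\emptyset$, it gives $v_{\rho,\tau(\sigma)}\preceq v_\sigma$ for every $\rho$. Thus each of $\sigma$ and $\tau(\sigma)$ is optimal against the other.

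The next lemma shows that switching $k$ switchable positions at once is worth $k$ strict improvements.

**Lemma 3.3.** *If $A\subseteq S(v_\sigma)$ and $\rho=\mathrm{switch}(\sigma,A)$, then $\mathcal V$ contains a chain*

$$v_\sigma=u_0\prec u_1\prec\dots\prec u_{|A|}=v_\rho .$$

**Proof.** We use induction on $|A|$, the case $A=\emptyset$ being trivial. Let $A\neq\emptyset$. Since $A$ avoids $Z(v_\sigma)$, Observation 2.5 gives $v_\sigma\ne v_\rho$. Since $A$ avoids $N(v_\sigma)$, Corollary 3.2(2), with the two strategies interchanged, gives $v_\sigma\preceq v_\rho$. Hence $v_\rho\not\preceq v_\sigma$, and Corollary 3.2(2) provides a position $x\in A\cap N(v_\rho)$.

The strategy $\rho'=\mathrm{switch}(\sigma,A\setminus\{x\})$ differs from $\rho$ only at $x$, which lies in neither $Z(v_\rho)$ nor $S(v_\rho)$. The same two statements therefore give $v_{\rho'}\ne v_\rho$ and $v_{\rho'}\preceq v_\rho$. Append $v_\rho$ to the chain for $A\setminus\{x\}$. □ (Lemma 3.3)

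### 3.2. Analysis of the Hoffman-Karp Algorithm

**Theorem 3.4.** *On a stopping SSG with $n\geq 1$ MAX-positions, Algorithm 1 performs at most $3\cdot 2^n/n+1.89^n=O(2^n/n)$ iterations.*

**Proof.** Let $v_i$ be the value vector at the start of iteration $i$, and let $S_i=S(v_i)$. The chains that Lemma 3.3 provides for successive iterations join into one strictly increasing chain in $\mathcal V$. Hence $\sum_i|S_i|<2^n$, and at most $3\cdot2^n/n$ iterations have $|S_i|>n/3$.

For $i<j$ we have $v_i\prec v_j$, so $S_i$ meets $N(v_j)$ by Corollary 3.2(2). The sets $S_i$ are therefore distinct, and the number of iterations with $|S_i|\le n/3$ is at most

$$\sum_{S\subseteq V_{\rm MAX}}2^{\,n/3-|S|}=\left(2^{1/3}\cdot\tfrac32\right)^n<1.89^n .$$

□ (Theorem 3.4)

The same proof gives, for games, the constant of [HGDJ16]. Fix $0<c<1/2$, use the threshold $cn$, and replace the base $2$ in the last sum by $(1-c)/c$. The sum becomes $(c^{-c}(1-c)^{c-1})^n=o(2^n/n)$. As $c$ can be arbitrarily close to $1/2$, the number of iterations is at most $(2+o(1))2^n/n$.

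### 3.3. Analysis of the Randomized Variant

Recall that $\varphi=(1+\sqrt5)/2$, so that $\varphi^{-1}+\varphi^{-2}=1$. Give each $v\in\mathcal V$ the weight

$$w(v)=\varphi^{\,|Z(v)|-|S(v)|}.$$

We show that the total weight is small, and then bound the probability of a run by the product of the weights along it.

**Lemma 3.5.** $\sum_{v\in\mathcal V}w(v)\le\varphi^n$.

**Proof.** Form a random set $R\subseteq V_{\rm MAX}$ by including each position independently with probability $\varphi^{-2}$. Let $E_v$ be the event that $R$ contains $S(v)$ and avoids $N(v)$. Its probability is $\varphi^{-2|S(v)|-|N(v)|}=\varphi^{-n}w(v)$. Any two distinct vectors in $\mathcal V$ can be named $u,v$ so that $v\not\preceq u$. Then $S(u)$ meets $N(v)$ by Corollary 3.2(2). The events $E_v$ are thus pairwise disjoint, and their probabilities sum to at most one. □ (Lemma 3.5)

Call an iteration of Algorithm 2 *idle* if it chooses $A=\emptyset$.

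**Lemma 3.6.** *Condition on any history that leads to an iteration of Algorithm 2 starting with value vector $u$. The iteration is idle with probability at most $1/2$. For each $v\in\mathcal V$, it ends with value vector $v$ with probability at most $\varphi^{\,|Z(v)|-|S(u)|}$.*

**Proof.** The new strategy is uniformly distributed over $2^{|S(u)|}\ge2$ strategies, one of which is the current strategy. By Observation 2.5, at most $2^{|Z(v)|}$ of them have value vector $v$. Finally, $\min\{1,2^k\}\le\varphi^k$ for every integer $k$, because $1<\varphi<2$. □ (Lemma 3.6)

Since $\varphi<2^{0.695}$, the following theorem implies [TVK11, Theorem 3.17].

**Theorem 3.7.** *On a stopping SSG with $n\geq 1$ MAX-positions, and from any initial strategy, Algorithm 2 performs fewer than $21\varphi^n$ iterations with probability at least $1-e^{-\varphi^n}$.*

**Proof.** Put $W=\varphi^n$ and $m=\lceil 21W\rceil$, and let $v_0$ be the initial value vector. For a run with at least $m$ iterations, record the set $J\subseteq\{1,\dots,m\}$ of non-idle iterations and the set $U$ of value vectors that they produce. Let $j=|J|$. By Lemma 3.3, $U$ is a chain $v_1\prec\dots\prec v_j$, visited in this order. So $(J,U)$ determines the value vector after each of the first $m$ iterations. By Lemma 3.6, a given record occurs with probability at most

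$$2^{-(m-j)}\prod_{i=1}^{j}\varphi^{\,|Z(v_i)|-|S(v_{i-1})|}
=2^{-(m-j)}\,\varphi^{\,|S(v_j)|-|S(v_0)|}\prod_{v\in U}w(v)
\le 2^{-(m-j)}\,W\prod_{v\in U}w(v).$$

Every $j$-element set occurs $j!$ times in the expansion of $(\sum_v w(v))^j$. Hence Lemma 3.5 gives

$$\sum_{U\subseteq\mathcal V,\ |U|=j}\ \prod_{v\in U}w(v)\le\frac{W^j}{j!}\le 4^{-j}e^{4W}.$$

Summing over all records, the probability of at least $m$ iterations is at most

$$We^{4W}\sum_{j=0}^m\binom mj2^{-(m-j)}4^{-j}=We^{4W}\left(\tfrac34\right)^m\le e^{-W},$$

because $W\le e^W$ and $(3/4)^{21}<e^{-6}$. □ (Theorem 3.7)

The golden ratio enters only because of ties. Suppose that $Z(v)=\emptyset$ for all $v\in\mathcal V$. Then the bound in Lemma 3.6 improves to $2^{-|S(u)|}$. The sets $S(v)$ are distinct by Corollary 3.2(2), so the weights $2^{-|S(v)|}$ sum to at most $W=(3/2)^n$. The proof of Theorem 3.7 now applies with the leading factor $W$ replaced by $2^n\le e^W$. For such games, the theorem holds with $3/2$ in place of $\varphi$.
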